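# Trajectory Following Dynamic Programming Algorithms without Compactness Assumptions

Claude

*Autonomous unpublished manuscript*

We study Trajectory Following Dynamic Programming (TFDP) algorithms with randomly sampled forward phases, for risk-neutral problems with $T$ stages, independent noises and $n$-dimensional states. Instead of bounded state sets and global Lipschitz constants, we assume local Lipschitz bounds and an integrable bound, uniform over stages and policies, on the tail of the product "radius × Lipschitz constant" at the visited state. We bound the expected gap by an explicit integral of this tail, plus initialization and inexactness terms. For general Lipschitz cuts and $n\ge2$, this integral has the exact worst-case order, for every tail.

Suppose that computations are exact and that the product has a moment of order $q>1$. Set $\alpha=q/(q-1)$, with $d=n$ for general cuts and $d=n/2$ for affine cuts. If $\alpha\notin\{d,d+1\}$, the worst-case number of iterations needed to reach a small gap $\varepsilon$ is of order $T^{\max(d+1,\alpha)}\varepsilon^{-\max(d,\alpha)}$, up to an additive initialization term. Finally, with exact computations and upper approximations, sampling in proportion to the gap gives a bound with exponent $n$ that depends on the first moment, and only logarithmically on the tail.

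Keywords: Multistage stochastic programming, SDDP, iteration complexity, unbounded states, heavy tails.

Mathematics Subject Classification: 90C15, 90C39, 90C60.

## 1. Introduction

Multistage stochastic problems with a long horizon are commonly solved by Stochastic Dual Dynamic Programming (SDDP) [14] or one of its variants. These methods simulate a trajectory and improve approximations of the cost-to-go functions along it. Forcier and Leclère [7] gathered them in the TFDP framework and bounded their complexity without assuming finitely supported noises.

Their bound depends on the diameter $D$ of the reachable sets and on a global Lipschitz constant $L$. A linear system driven by Gaussian noise has $D=+\infty$, and with quadratic losses it also has $L=+\infty$. We replace the constant $DL$ by a random variable and determine how its tail governs the speed of convergence.

### 1.1. Problem setting

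Let $T\ge3$, let $X_t\subset\mathbb R^n$ be Borel sets, possibly unbounded, and fix $x_0\in X_0$. At stage $t\in[T]$, we observe a noise $\boldsymbol\xi_t$, choose $x_t$ in a nonempty set $\mathcal X_t(x_{t-1},\boldsymbol\xi_t)\subset X_t$, and pay a real-valued Borel loss $\ell_t$. The first noise is deterministic. An *admissible policy* is an adapted feasible process $\boldsymbol x$ with integrable losses. We consider

$$\text{(MSP)}\qquad \mathrm{val}:=\inf_{\boldsymbol x\text{ admissible}}J(\boldsymbol x),\qquad J(\boldsymbol x):=\mathbb E\Big[\sum_{t=1}^T\ell_t(\boldsymbol x_{t-1},\boldsymbol x_t,\boldsymbol\xi_t)\Big].$$

The Bellman operators and the expected cost-to-go functions are

$$\mathcal B_t(W)(x):=\mathbb E\Big[\inf_{y\in\mathcal X_{t+1}(x,\boldsymbol\xi_{t+1})}\ell_{t+1}(x,y,\boldsymbol\xi_{t+1})+W(y)\Big],\qquad V_T:=0,\quad V_t:=\mathcal B_t(V_{t+1}).$$

**Assumption 1.** (Dynamic programming) *The noises are independent and exogenous. The functions $V_t$ are finite and Borel, and $\mathrm{val}=V_0(x_0)$. The operators $\mathcal B_t$ are well defined on the approximations used below, and all choices made by the algorithms are measurable.*

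### 1.2. Review of known convergence results

Almost sure convergence of SDDP with finitely supported noises was proved in [15] for linear problems and in [9] for convex ones. Lan [10] and Zhang and Sun [16] gave the first iteration bounds. These are polynomial in $T$ for deterministic node selections and exponential in $T$ for random sampling. Zhang and Sun also gave lower bounds of order $(T/\varepsilon)^n$ in general and $(T/\varepsilon)^{n/2-1}$ in the convex case.

For general noises and a total computation error $\gamma_\Sigma$, Theorem 4.11 of [7] bounds the expected number of randomized iterations needed to find an $\varepsilon$-optimal first decision by

$$(T-1)\Big(\frac{4DL(T-1)}{\varepsilon-\gamma_\Sigma}\Big)^{n+2(T-1)}.\tag{1}$$

The closest result to ours is due to Leclère [11], who removed the exponential dependence on $T$ by adapting the analysis of real-time dynamic programming in [6]. For compact state sets and data bounded independently of $T$, he shows that $O(T^{n+2}\varepsilon^{-(n+1)})$ iterations, in expectation, have a gap above $\varepsilon$. He counts all such iterations, does not need Lipschitz $V_t$, and also treats infinite horizons. We bound average gaps and the first successful iteration. From [6, 11] we take the telescoping of Bellman residuals and the use of a monotone potential on a net. In another direction, [3] gives dimension-free bounds for a modified algorithm under strong convexity.

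We know of no complexity bound for randomized TFDP algorithms on unbounded state sets. Our decomposition into dyadic levels comes from the study of empirical measures [4, 8], where a dimension term and a moment term compete in a similar way.

### 1.3. Contributions and structure of the paper

Under the local Lipschitz and tail assumptions of Section 2, our contributions are as follows.

- We bound the expected gap of the randomized algorithm of [7] by an explicit functional of the tail, plus initialization and inexactness terms (Theorem 3.4).
- With exact computations and a moment of order $q>1$, we obtain the rate $T^{\max(d+1,\alpha)}\varepsilon^{-\max(d,\alpha)}$ for $\alpha\notin\{d,d+1\}$, up to an initialization term (Corollary 3.5). If $n\ge2$ and $q>n/(n-1)$, both exponents are smaller than those obtained in [11] for compact sets.
- We show that the functional is optimal for every tail, for general cuts and $n\ge2$, and that the moment rate is optimal for both classes of cuts. Remark 4.3 specifies which lower bounds hold for SDDP on convex programs.
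- We show that a bounded first moment does not prevent random sampling from being exponentially slow in $T$. With upper approximations and exact computations, a reweighted sampling reduces the effect of the tail to logarithmic factors (Theorem 5.2).

Section 2 presents the algorithm and the assumptions. Sections 3 and 4 give the upper and lower bounds, and Section 5 treats reweighted sampling. The worst-case instances are built in Appendix A.

### 1.4. Notation

We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. The norm is Euclidean. An *$r$-net* of a set $Y$ is a subset of $Y$ within distance $r$ of each point of $Y$. We use the following fact.

**(N)** If $Y$ lies in a ball of radius $D$ and contains its center, then for $\theta\in(0,1]$ it has a $3\theta D$-net with at most $\theta^{-n}$ points.

Indeed, the center suffices if $\theta\ge1/3$. Otherwise, a maximal separated subset has at most $(1+2/(3\theta))^n\le\theta^{-n}$ points, by comparison of volumes.

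## 2. Trajectory Following Dynamic Programming framework

### 2.1. Algorithm

**Algorithm 1.** Start from deterministic real-valued functions $\underline V_t^0\le V_t$, and set $\underline V_T^k:=0$ for all $k$. Iteration $k\ge1$ has three steps.

1. Using the past iterations only, choose maps $y_t^k(x,\xi)$ that minimize $\ell_t(x,\cdot,\xi)+\underline V_t^{k-1}$ on $\mathcal X_t(x,\xi)$ up to an error $\gamma_t^F$. They define a policy $\pi^k$, assumed admissible.
2. *Forward phase.* Draw each $\xi_t^k$ from the law of $\boldsymbol\xi_t$, independently of everything before. Set $x_0^k=x_0$ and $x_t^k=y_t^k(x_{t-1}^k,\xi_t^k)$.
3. *Backward phase.* For $t=T-1,\dots,1$, compute a cut $f_t^k$ and set $\underline V_t^k=\max(\underline V_t^{k-1},f_t^k)$.

**Assumption 2.** (Admissible cuts) *We have $f_t^k\le V_t$ on $X_t$, and $f_t^k(x_t^k)\ge\mathcal B_t(\underline V_{t+1}^{k-1})(x_t^k)-\underline\gamma_t$.*

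This follows from Assumption 4(i)–(ii) of [7]. The errors are nonnegative constants, and we set

$$\gamma_t:=\underline\gamma_t+\gamma^F_{t+1},\qquad \gamma_\Sigma:=\gamma_1^F+\sum_{t=1}^{T-1}\gamma_t .$$

The lower bound and the *gap* of iteration $k$ are

$$\underline v^k:=\mathcal B_0(\underline V_1^{k-1})(x_0)\le\mathrm{val},\qquad \Delta^k:=J(\pi^k)-\underline v^k\ge0 .$$

Let $K_\varepsilon$ be the first $k$ with $\Delta^k\le\varepsilon$. At that iteration, the whole policy is $\varepsilon$-optimal and the lower bound is $\varepsilon$-tight.

### 2.2. Local Lipschitz setting

**Assumption 3.** (Local Lipschitz bounds) *For each $t\in[T-1]$, there are a Borel function $Z_t:X_t\to\mathbb R_+$ and a point $o_t$ with $Z_t(o_t)=0$ such that the following holds. For every $z>0$, there are constants $D,L>0$ with $DL=z$ for which*

(i) *the set $\{Z_t\le z\}$ lies in the ball of center $o_t$ and radius $D$;*

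(ii) *$V_t$ and all the $\underline V_t^k$ are $L$-Lipschitz on this set.*

**Assumption 4.** (Integrable tail) *There is a nonincreasing function $F:\mathbb R_+\to[0,1]$ with $\mu:=\int_0^\infty F<+\infty$ such that $\mathbb P[Z_t(\boldsymbol x_t)>z]\le F(z)$ for all $z\ge0$, all $t\in[T-1]$ and all admissible policies.*

The next assumption is optional.

**Assumption AC.** (Affine cuts) *The cuts are affine. With the notation of Assumption 3, the slope of $f_t^k$ has norm at most $L$ whenever $Z_t(x_t^k)\le z$.*

We set $d:=n$ in general, and $d:=n/2$ when Assumption AC is used.

**Remark 2.1.** (Examples) The setting of [7] corresponds to $Z_t(x)=L\|x-o_t\|$ and $F=\mathbb 1_{[0,DL)}$. If the approximations are initialized at $-\infty$, one conditions on the first iteration and starts counting after it.

Now consider exact SDDP on a convex problem with $X_t=\mathbb R^n$, nonnegative losses, $\underline V_t^0=0$ and $V_t(x)\le c(1+\|x\|^2)$. The functions $V_t$, $\underline V_t^k$ and $\mathcal B_t(\underline V_{t+1}^k)$ are convex and lie between $0$ and $c(1+\|x\|^2)$. Their subgradients at $x$ therefore have norm at most $4c(1+\|x\|)$. Assumptions 3 and AC hold with $Z_t(x)=4c\|x\|(1+\|x\|)$. For a stable linear system with bounded controls and i.i.d. Gaussian noises, Assumption 4 holds with an exponentially decreasing $F$.

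We measure the errors through

$$g_t^k:=V_t-\underline V_t^k,\qquad a_t^k:=g_t^{k-1}(x_t^k),\qquad b_t^k:=V_t(x_t^k)-f_t^k(x_t^k),\qquad M_0:=\max_{t\in[T-1]}g_t^0(o_t).$$

The functions $g_t^k$ are nonnegative and nonincreasing in $k$. Moreover $b_t^k\ge g_t^k(x_t^k)$ and $a_T^k=0$. Assumption 3 gives

$$|g_t^k(x)-g_t^k(o_t)|\le2Z_t(x).\tag{2}$$

In particular, $a_t^k$ is integrable under Assumption 4. Let $\mathcal A_t^k$ be the $\sigma$-algebra generated by the first $k-1$ iterations and $\xi_1^k,\dots,\xi_t^k$.

**Lemma 2.2.** *Under Assumptions 1–4,*

$$b_t^k\le\gamma_t+\mathbb E[a_{t+1}^k\mid\mathcal A_t^k],\qquad\qquad \mathbb E[\Delta^k]\le\gamma_\Sigma+\sum_{t=1}^{T-1}\mathbb E[a_t^k-b_t^k].\tag{3}$$

**Proof.** Let $Q_t:=\mathbb E[\ell_{t+1}(x_t^k,x_{t+1}^k,\xi_{t+1}^k)+\underline V_{t+1}^{k-1}(x_{t+1}^k)\mid\mathcal A_t^k]$. Step 1 and Assumption 2 give $f_t^k(x_t^k)\ge Q_t-\gamma_t$. Feasibility of $x_{t+1}^k$ gives $V_t(x_t^k)\le Q_t+\mathbb E[a_{t+1}^k\mid\mathcal A_t^k]$. This proves the first inequality.

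As in [6, 11], telescoping yields

$$J(\pi^k)=Q_0+\sum_{t=1}^{T-1}\mathbb E\big[Q_t-\underline V_t^{k-1}(x_t^k)\mid\mathcal A_0^k\big].$$

The second inequality follows from $Q_0\le\underline v^k+\gamma_1^F$ and $Q_t-\underline V_t^{k-1}(x_t^k)\le\gamma_t+a_t^k-b_t^k$. □

## 3. Complexity results

By (3), we have to bound the differences $a_t^k-b_t^k$. We first charge them to finitely many decreasing sequences, which we call *probes*. We then combine probes of all levels and resolutions over a window of iterations, and finally chain the windows. Assumptions 1–4 hold throughout this section.

### 3.1. Measuring the progress of a cut

**Lemma 3.1.** *Let $t\in[T-1]$, $z>0$ and $\eta\in(0,1)$. There is a family $\mathcal P_t(z,\eta)$ of at most $\eta^{-d}$ nonincreasing random sequences $(\psi^k)_{k\ge0}$, with $0\le\psi^k\le g_t^k(o_t)+2z$, such that the following holds. Whenever $Z_t(x_t^k)\le z$, one of these sequences satisfies*

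$$\psi^k\le b_t^k+18z\eta,\qquad \psi^{k-1}-\psi^k\ge a_t^k-b_t^k-18z\eta.\tag{4}$$

**Proof.** Let $Y=\{Z_t\le z\}$ and take $D,L$ from Assumption 3. Write $x,a,b,f$ for $x_t^k,a_t^k,b_t^k,f_t^k$.

*General cuts.* Take $\psi^k=g_t^k(p)$, where $p$ ranges over a $3\eta D$-net of $Y$ given by (N). The functions $g_t^k$ are $2L$-Lipschitz on $Y$. For the point $p$ nearest to $x$, we get $\psi^{k-1}\ge a-6z\eta$ and $\psi^k\le b+6z\eta$.

*Affine cuts.* We use a net for the sum of the point and the slope, a device that goes back to Minty [13] and Dudley [5]. Let $\lambda=D/L$. By (N), the ball of center $o_t$ and radius $2D$ has a $6D\sqrt\eta$-net with at most $\eta^{-n/2}$ points. For $w$ in this net, define

$$e_w(W):=\inf_{y\in Y}\Big\{W(y)+\frac{\|y-w\|^2}{2\lambda}\Big\},\qquad \psi^k:=e_w(V_t)-e_w(\underline V_t^k).$$

This sequence is nonincreasing, and $0\le\psi^k\le\sup_Yg_t^k\le g_t^k(o_t)+2z$.

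Let $s$ be the slope of $f$. Since $\|\lambda s\|\le D$, we can choose $w$ with $\|x+\lambda s-w\|\le6D\sqrt\eta$. Set $u=f(x)+\|x-w\|^2/(2\lambda)$. The quadratic $f+\|\cdot-w\|^2/(2\lambda)$ is minimal on $\mathbb R^n$ at $w-\lambda s$. Hence

$$e_w(\underline V_t^k)\ge u-\frac{\|x+\lambda s-w\|^2}{2\lambda}\ge u-18z\eta .$$

Taking $y=x$ gives $e_w(V_t)\le u+b$ and $e_w(\underline V_t^{k-1})\le u-(a-b)$. These three inequalities imply (4). □

### 3.2. Bounding the gap over a window of iterations

A level that is visited about $N$ times will be probed at the relative resolution

$$\eta(N):=\min\big\{1,\ N^{-1/(d+1)},\ (T/N)^{1/d}\big\},\qquad \eta(0):=1 .$$

The resulting cost is described by

$$h(N):=\begin{cases}TN&\text{if }0\le N\le1,\\ TN^{d/(d+1)}&\text{if }1\le N\le T^{d+1},\\ T^{d+1}\chi(N/T^{d+1})&\text{if }N\ge T^{d+1},\end{cases}\qquad \chi(y):=\begin{cases}y^{1-1/d}&\text{if }d>1,\\1+\log y&\text{if }d=1,\\1&\text{if }d=1/2.\end{cases}$$

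Our bounds are expressed with the functional

$$\mathcal E(K):=\frac1K\int_0^\infty h\big(KF(z)\big)\,dz.\tag{5}$$

The function $h$ is nondecreasing, and $h(N)/N$ is nonincreasing and tends to $0$. It follows that

$$K\mapsto K\mathcal E(K)\text{ is nondecreasing},\qquad \mu\,\frac{h(K)}K\le\mathcal E(K)\le T\mu,\tag{6}$$

and that $\mathcal E(K)\to0$ by dominated convergence.

**Lemma 3.2.** *Let $\mathcal R(N):=\{2^i\eta(N):i=0,1,\dots\}\cap(0,1)$. Then*

$$TN\eta(N)\le h(N),\qquad T\sum_{\eta\in\mathcal R(N)}\eta^{-d}\min(1,T\eta)\le8h(N).$$

**Proof.** The first inequality is read off the definitions. For the second, note that a geometric series of ratio at most $2^{-1/2}$ is at most four times its largest term.

If $N\le1$, the sum is empty. If $1<N\le T^{d+1}$, it is at most $4\eta(N)^{-d}=4h(N)/T$.

Let now $N=yT^{d+1}$ with $y>1$, so that $T\eta(N)=y^{-1/d}$. The terms with $T\eta\ge1$ add up to at most $4T^d$. The other terms equal $T^d(T\eta)^{1-d}$. Their sum is at most $4T^dy^{1-1/d}$ if $d\ge3/2$, at most $T^d(1+\log_2y)$ if $d=1$, and at most $4T^d$ if $d=1/2$. The total is at most $8T^d\chi(y)$. □

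Set $m(k):=\max_{t\in[T-1]}\mathbb E[g_t^k(o_t)]$ and $C_1:=1200$.

**Lemma 3.3.** *Let $k_0\ge0$ and $K\ge1$ be integers. Denote by $\bar a_t,\bar b_t,\bar\Delta$ the averages of $\mathbb E[a_t^k],\mathbb E[b_t^k],\mathbb E[\Delta^k]$ over $k_0<k\le k_0+K$. Then $\bar\Delta$, $\max_t\bar a_t$ and $m(k_0+K)-2\mu$ are all at most*

$$C_1\Big(4\mathcal E(K)+m(k_0)\frac{h(K)}K\Big)+2\gamma_\Sigma.\tag{7}$$

**Proof.** *Levels.* Fix $m>m(k_0)$. For $j\ge0$, set

$$z_j=2^jm,\qquad p_0=1,\qquad p_{j+1}=F(z_j),\qquad N_j=Kp_j,\qquad \eta_j=\eta(N_j).$$

The *level* of $x_t^k$ is the smallest $j$ with $Z_t(x_t^k)\le z_j$. It equals $j$ with probability at most $p_j$. For $j\ge1$, we have $z_jh(N_j)\le4\int_{z_j/4}^{z_j/2}h(KF(z))\,dz$. Therefore

$$H:=\frac1K\sum_{j\ge0}z_jh(N_j)\le m\frac{h(K)}K+4\mathcal E(K).\tag{8}$$

*Potential.* We truncate each probe at a height proportional to its resolution:

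$$\Phi_t^k:=g_t^k(o_t)+\sum_{j\ge0}\ \sum_{\eta\in\mathcal R(N_j)}\ \sum_{\psi\in\mathcal P_t(z_j,\eta)}\min\{\psi^k,\ 72Tz_j\eta\}.$$

The sum is finite, since $N_j\le1$ for large $j$. Every term is nonnegative and nonincreasing in $k$. For a probe of level $j$, we have $\mathbb E[\psi^{k_0}]\le3z_j$, so its truncation has expectation at most $72z_j\min(1,T\eta)$. By Lemma 3.2 and $Tm\le z_0h(K)$,

$$T\,\mathbb E[\Phi_t^{k_0}]\le(1+576)KH.\tag{9}$$

*One cut.* Let $j$ be the level of $x_t^k$, and write $a,b$ for $a_t^k,b_t^k$. Let $\eta=2^i\eta_j$, where $i\ge0$ is the smallest integer such that $a\le72Tz_j\eta$. Minimality gives $z_j\eta\le z_j\eta_j+a/(36T)$.

If $\eta<1$, take the probe of $\mathcal P_t(z_j,\eta)$ that satisfies (4). Its truncation height is at least $a$, so its truncation decreases by at least

$$\min\{\psi^{k-1}-\psi^k,\ a-\psi^k\}\ge a-b-18z_j\eta .$$

If $\eta\ge1$, then by (2) the term $g_t^k(o_t)$ decreases by at least $a-b-4z_j\ge a-b-18z_j\eta$. In both cases,

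$$a-b\le\Phi_t^{k-1}-\Phi_t^k+18z_j\eta_j+\frac a{2T}.\tag{10}$$

*Summation.* Lemma 3.2 gives $T\sum_jp_jz_j\eta_j\le H$. Averaging (10) over the window and using (9), we obtain

$$\bar a_t-\bar b_t\le\frac{600H}T+\frac{\bar a_t}{2T}.$$

Let $A=\max_t\bar a_t$, which is finite. By (3), $\bar b_t\le\bar a_{t+1}+\gamma_t$, so for every $t$,

$$\bar a_t\le\gamma_\Sigma+\sum_{s=t}^{T-1}(\bar a_s-\bar b_s)\le\gamma_\Sigma+600H+\frac A2 .$$

Thus $A\le1200H+2\gamma_\Sigma$. The second inequality in (3) gives $\bar\Delta\le\gamma_\Sigma+600H+A/2$, hence the same bound for $\bar\Delta$.

Finally, $g_t^{k_0+K}(o_t)\le a_t^k+2Z_t(x_t^k)$ for every $k$ in the window, so $m(k_0+K)\le A+2\mu$. We conclude with (8), letting $m$ decrease to $m(k_0)$. □

### 3.3. Randomized algorithms

**Theorem 3.4.** (Complexity without compactness) *Let Assumptions 1–4 hold, with $d=n$, or with $d=n/2$ under Assumption AC. There is an absolute constant $C$ such that the following holds for every integer $K\ge K_0:=\lceil(CT)^{d+1}\rceil$, with*

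$$B(K):=C\,\mathcal E(K)+4^{-K/K_0}M_0 .$$

(i) *We have*

$$\frac1K\sum_{k=4K+1}^{5K}\mathbb E[\Delta^k]\le B(K)+3\gamma_\Sigma .$$

*If $\varepsilon>0$ and the right-hand side is at most $\varepsilon/2$, then*

$$\mathbb P[K_\varepsilon>5iK]\le2^{-i}\ \text{ for all }i\in\mathbb N,\qquad \mathbb E[K_\varepsilon]\le10K.\tag{11}$$

(ii) *Let $d=n$, $\varepsilon>\gamma_\Sigma$ and $B(K)\le(\varepsilon-\gamma_\Sigma)/2$. Then (11) holds with $K_\varepsilon$ replaced by the first $k$ such that $\ell_1(x_0,x_1^k,\xi_1)+V_1(x_1^k)\le\underline v^k+\varepsilon$.*

*In particular, if $\gamma_\Sigma=0$, then $\underline v^k\to\mathrm{val}$ almost surely.*

**Proof.** Take $C=9C_1$. For $W\ge K_0$, we have $h(W)/W=\chi(y)/y$ with $y\ge C^{d+1}$, so $C_1h(W)/W\le1/4$. Lemma 3.3 then gives, for all $k$,

$$m(k+W)\le2\mu+2\gamma_\Sigma+4C_1\mathcal E(W)+\tfrac14m(k).\tag{12}$$

Let $I=\lceil K/K_0\rceil$ and $W_i=\max\{K_0,\lceil2^{-i}K\rceil\}$ for $0\le i<I$. These lengths add up to at most $2K+IK_0\le4K$. By (6), $\mathcal E(W_i)\le2^i\mathcal E(K)$. Apply (12) to consecutive windows of lengths $W_{I-1},\dots,W_0$. Since $m$ is nonincreasing,

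$$m(4K)\le\tfrac83(\mu+\gamma_\Sigma)+8C_1\mathcal E(K)+4^{-K/K_0}M_0 .$$

Insert this in (7) with $k_0=4K$. We bound the term in $\mu$ by (6), and use $C_1h(K)/K\le1/4$ for the others. The result is at most

$$\big(4+\tfrac83+2\big)C_1\mathcal E(K)+\big(2+\tfrac23\big)\gamma_\Sigma+4^{-K/K_0}M_0\le B(K)+3\gamma_\Sigma .$$

If this is at most $\varepsilon/2$, Markov's inequality gives $\mathbb P[K_\varepsilon>5K]\le1/2$. Conditionally on the first $5iK$ iterations, the remaining run satisfies the same assumptions, with an initial error at most $M_0$. Repeating the argument proves (11).

For (ii), let $c_t=\sum_{s=t}^{T-1}\gamma_s$. Replace $g_t^k,a_t^k,b_t^k$ by $(g_t^k-c_t)_+$, $(a_t^k-c_t)_+$ and $(b_t^k-c_t)_+$. Nonnegativity, monotonicity, the Lipschitz bounds and the relation $b_t^k\ge g_t^k(x_t^k)$ are preserved. By Jensen's inequality, the first inequality of (3) now holds with $\gamma_t=0$.

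When $d=n$, the bounds on $\bar a_t$ and $m(k)$ used only these properties. Hence the average of $\mathbb E[(a_1^k-c_1)_+]$ over $4K<k\le5K$ is at most $B(K)$. Since

$$\ell_1(x_0,x_1^k,\xi_1)+V_1(x_1^k)-\underline v^k\le a_1^k+\gamma_1^F\le(a_1^k-c_1)_++\gamma_\Sigma,$$

we conclude as before.

The last claim holds because $\underline v^k$ is nondecreasing, $0\le\mathrm{val}-\underline v^k\le\Delta^k$ and $B(K)\to0$. □

In the setting of [7] with $d=n\ge2$, we have $\mathcal E(K)=DL\,(T^{n+1}/K)^{1/n}$ for $K\ge T^{n+1}$. Part (ii) then replaces (1) by an absolute constant times

$$T\Big(\frac{4C\,DLT}{\varepsilon-\gamma_\Sigma}\Big)^n+(CT)^{n+1}\log\Big(2+\frac{M_0}{\varepsilon-\gamma_\Sigma}\Big).$$

For unbounded states, two further regimes appear.

**Corollary 3.5.** (Moment condition) *Let Assumptions 1–3 hold with $\gamma_\Sigma=0$, and let $d$ be as in Theorem 3.4. Let $q>1$, and assume that $\mathbb E[Z_t(\boldsymbol x_t)^q]\le\sigma^q$ for all $t\in[T-1]$ and all admissible policies. If $\alpha:=q/(q-1)\notin\{d,d+1\}$, then for $0<\varepsilon\le\sigma$,*

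$$\mathbb E[K_\varepsilon]\le C_{n,q}\Big[T^{\max(d+1,\alpha)}\Big(\frac\sigma\varepsilon\Big)^{\max(d,\alpha)}+T^{d+1}\log\Big(2+\frac{M_0}\varepsilon\Big)\Big],\tag{13}$$

*where $C_{n,q}$ depends only on $n$ and $q$.*

**Proof.** Assumption 4 holds with $F(z)=\min\{1,(\sigma/z)^q\}$. The substitution $N=KF(z)$ gives

$$\mathcal E(K)=\frac\sigma K\Big[h(K)+\frac1q\int_0^Kh(N)\Big(\frac KN\Big)^{1/q}\frac{dN}N\Big].$$

Let $K\ge T^{d+1}$ and first suppose $d>1$. On the three ranges defining $h$, the function $h(N)N^{-1/q}$ is a multiple of a power of $N$. The exponents are $1/\alpha$, $1/\alpha-1/(d+1)$ and $1/\alpha-1/d$, and none of them vanishes. The integral is thus controlled by the values at $N=1$, $N=T^{d+1}$ and $N=K$:

$$\mathcal E(K)\le C'_{n,q}\,\sigma\Big[\frac T{K^{1/\alpha}}+\Big(\frac{T^{d+1}}K\Big)^{1/\alpha}+\Big(\frac{T^{d+1}}K\Big)^{1/d}\Big].$$

If $d\le1$, then $\chi(y)y^{-1/q}$ is bounded and integrable for $dy/y$ on $[1,\infty)$, so the first two terms suffice. In both cases, $B(K)\le\varepsilon/2$ for some $K\ge K_0$ of the order given in (13). We conclude by (11). □

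Thus the exponent of $1/\varepsilon$ changes at $\alpha=d$, whereas that of $T$ changes at $\alpha=d+1$.

## 4. Lower bounds

Define $h_0$ and $\mathcal E_0$ like $h$ and $\mathcal E$, but with $\chi\equiv1$ when $d=1$. They coincide with $h$ and $\mathcal E$ when $d\ne1$. An *instance* is a problem together with an implementation of Algorithm 1 that satisfies Assumptions 1–4 with $\gamma_\Sigma=0$.

**Theorem 4.1.** (Optimality) *There are $c_n,C_n>0$, depending only on $n$, with the following property. Let $F$ be as in Assumption 4, $T\ge3$, $K\ge1$ and $M_0\ge C_n\mathcal E(K)$.*

(i) *For $d=n$, there is an instance with reverse norm cuts [1] such that, with probability at least $1/2$,*

$$\mathrm{val}-\underline v^k\ge c_n\,\mathcal E_0(K)\quad\text{for all }k\le K .$$

(ii) *Let $z>0$. Both for reverse norm cuts ($d=n$) and for cuts satisfying Assumption AC ($d=n/2$), there is an instance with $Z_t(\boldsymbol x_t)\le z$ and $\mathbb P[Z_t(\boldsymbol x_t)>0]\le F(z)$ such that, with probability at least $1/2$,*

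$$\mathrm{val}-\underline v^k\ge c_n\,\frac{z\,h_0(KF(z))}K\quad\text{for all }k\le K .$$

**Proof.** See Appendix A. □

Recall that $\Delta^k\ge\mathrm{val}-\underline v^k$ and $\mathcal E(5K)\ge\mathcal E(K)/5$. For $d=n\ge2$, the term $\mathcal E(K)$ in Theorem 3.4(i) is therefore optimal for every $F$, $T$ and $K\ge K_0$, up to a factor depending only on $n$.

**Corollary 4.2.** *Let $q>1$ with $\alpha\notin\{d,d+1\}$, and let $\sigma/\varepsilon$ exceed a constant depending only on $n$ and $q$. For both classes of cuts and every $T\ge3$, there is an instance satisfying the assumptions of Corollary 3.5 with*

$$\mathbb E[K_\varepsilon]\ge c_{n,q}\,T^{\max(d+1,\alpha)}(\sigma/\varepsilon)^{\max(d,\alpha)} .$$

**Proof.** Let $F(z)=\min\{1,(\sigma/z)^q\}$ and $K\ge T^{d+1}$. Choose $z\ge\sigma$ so that $KF(z)$ equals $K$ if $\alpha<d$, equals $T^{d+1}$ if $d<\alpha<d+1$, and equals $1$ if $\alpha>d+1$.

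The instance of Theorem 4.1(ii) satisfies the moment condition, because $z^qF(z)=\sigma^q$. With probability at least $1/2$, its first $K$ gaps are at least

$$c_n\sigma\big(T^{\max(d+1,\alpha)}/K\big)^{1/\max(d,\alpha)}.$$

Take the largest $K$ for which this exceeds $\varepsilon$. It is at least $T^{d+1}$ when $\sigma/\varepsilon$ is large enough, and $\mathbb E[K_\varepsilon]\ge K/2$. □

**Remark 4.3.** (Scope) The instances depend on $K$ and their decisions are forced, so it is the lower bound $\underline v^k$ that converges slowly.

In the cases $KF(z)=K$ and $KF(z)=1$ of the last proof, the states are independent. The instance with affine cuts is then a convex program with dynamics $\boldsymbol x_t=\boldsymbol\xi_t$, solved with the usual Benders cuts. Hence the rate in (13) is optimal for SDDP on convex programs when $\alpha<n/2$ or $\alpha>n/2+1$. In between, the choice $KF(z)=1$ still gives the optimal exponent of $1/\varepsilon$. Our instance for the exponent of $T$ in that range has nonconvex dynamics, and we make no claim about this exponent for convex programs.

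## 5. Extension to gap-proportional sampling

Random sampling can be exponentially slow even when $Z_t$ has mean one.

**Example 5.1.** Let $X_t=\mathbb R_+$, $\boldsymbol x_1=1$ and $\boldsymbol x_t=\boldsymbol\xi_t\boldsymbol x_{t-1}$ for $t\ge2$, with $\boldsymbol\xi_t$ uniform on $\{0,2\}$. The only loss is $(\boldsymbol x_{T-1}-1)_+$, paid at stage $T$. We may take $Z_t(x)=x$, so that $\mathbb E[Z_t(\boldsymbol x_t)]=1$, and we have $\mathrm{val}\ge1/2$. Started from $\underline V_t^0=0$, SDDP produces only null cuts until it draws $\xi_2=\dots=\xi_{T-1}=2$. This takes $2^{T-2}$ iterations on average.

To avoid this, suppose that we also maintain upper approximations $\overline V_t^k\ge V_t$, with $\overline V_T^k=0$ and $\overline V_t^0$ deterministic. We require that they are nonincreasing in $k$, satisfy the Lipschitz bounds of Assumption 3, and obey

$$\overline V_t^k(x_t^k)\le\mathcal B_t(\overline V_{t+1}^{k-1})(x_t^k).$$

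Norm cuts have these properties when the Lipschitz constant is global. Set $G_t^k:=\overline V_t^k-\underline V_t^k$ and $\overline M_0:=\max_{t\in[T-1]}G_t^0(o_t)$.

*Gap-proportional sampling* draws $\xi_t^k$ with a density, with respect to the law of $\boldsymbol\xi_t$, proportional to $\xi\mapsto G_t^{k-1}(y_t^k(x_{t-1}^k,\xi))$. If this function has mean zero, the original law is used. This is the rule of Bounded Real-Time Dynamic Programming [12], and a multistage analogue of the seeding of k-means++ [2].

**Theorem 5.2.** *Let Assumptions 1–3 hold with $\gamma_\Sigma=0$, upper approximations as above and gap-proportional sampling. Let $0<\varepsilon\le\sigma\le R$ be such that, for all $t\in[T-1]$ and all admissible policies,*

$$\mathbb E[Z_t(\boldsymbol x_t)]\le\sigma,\qquad \mathbb E\big[Z_t(\boldsymbol x_t)\mathbb 1_{Z_t(\boldsymbol x_t)>R}\big]\le\frac{\varepsilon}{32T}.$$

*Then the expected number of iterations with $G_1^{k-1}(x_1^k)>\varepsilon$ is at most*

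$$2T\Big(\frac{288\,T\sigma}\varepsilon\Big)^n\log_2\Big(\frac{8R}\sigma\Big)\log\Big(1+\frac{4T(\overline M_0+4R)}\varepsilon\Big).\tag{14}$$

*At every other iteration, $x_1^k$ is an $\varepsilon$-optimal first decision and $\underline v^k\ge\mathrm{val}-\varepsilon$.*

**Proof.** The last claim follows from $\ell_1(x_0,x_1^k,\xi_1)+V_1(x_1^k)\le\underline v^k+G_1^{k-1}(x_1^k)$.

*Potential.* Set $\theta=\varepsilon/(288T\sigma)$ and $\zeta=\varepsilon/(4T)$. Let $P_t$ consist of $o_t$ and of the nets given by (N), with this $\theta$, for the sets $\{Z_t\le2^j\sigma\}$, $0\le j\le\lceil\log_2(R/\sigma)\rceil$. For each $x\in X_t$, there is $p\in P_t$ such that, for all $k$,

$$|G_t^k(x)-G_t^k(p)|\le\delta_t(x):=6\theta\big(\sigma+2Z_t(x)\big)+2Z_t(x)\mathbb 1_{Z_t(x)>R}.$$

Every admissible policy satisfies $\mathbb E[\delta_t(\boldsymbol x_t)]\le\varepsilon/(8T)$. Define the nonnegative, nonincreasing potential

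$$\Psi^k:=\sum_{t=1}^{T-1}\sum_{p\in P_t}\log\big(1+G_t^k(p)/\zeta\big).$$

We have $|P_t|\le\theta^{-n}\log_2(8R/\sigma)$ and $G_t^0\le\overline M_0+4R$ on $P_t$, so $2\Psi^0$ is at most (14). It remains to show that $\Psi$ decreases by at least $1/2$ in conditional expectation whenever $G_1^{k-1}(x_1^k)>\varepsilon$.

*One stage.* Condition on the first $k-1$ iterations, which determine $x_1^k$. Write $x_t=x_t^k$ and $A_t=G_t^{k-1}(x_t)$. Let $\Gamma_t$ be the mean of $G_{t+1}^{k-1}(y^k_{t+1}(x_t,\cdot))$ under the original law. Put $s_t=(1-\Gamma_t/A_t)_+$, with $s_t=1$ if $A_t=0$. The updates give $G_t^k(x_t)\le\min(A_t,\Gamma_t)=(1-s_t)A_t$.

Suppose $A_t>0$, and let $p$ be the point associated with $x_t$. Set $\delta=\delta_t(x_t)$, $u=\zeta+G_t^{k-1}(p)$ and $v=\zeta+G_t^k(p)\le u$. The corresponding term of $\Psi$ decreases by

$$\log\frac uv\ge1-\frac vu\ge1-\frac{v+\delta}{u+\delta}\ge s_t-\frac{2\delta+\zeta}{A_t}.\tag{15}$$

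*Change of measure.* Let $\omega_t=\prod_{1\le j<t}(1-s_j)\in[0,1]$. Since $\Gamma_{T-1}=0$, we have $\sum_{t<T}\omega_ts_t=1$.

On $\{\omega_t>0\}$, the law of the sampled noises up to stage $t$ has density $\prod_{1\le j<t}A_{j+1}/\Gamma_j$ with respect to the original law. In particular, $A_t>0$ almost surely on this event. As $\omega_t\le\prod_{1\le j<t}\Gamma_j/A_j$, the product of $\omega_t$ and this density is at most $A_t/A_1$.

Weight (15) by $\omega_t$ and sum over $t$. With $\boldsymbol x$ denoting the policy $\pi^k$ under the original law, the conditional expected decrease of $\Psi$ is at least

$$1-\frac1{A_1}\sum_{t=1}^{T-1}\mathbb E\big[2\delta_t(\boldsymbol x_t)+\zeta\big]\ge1-\frac\varepsilon{2A_1}\ge\frac12 .\qquad\square$$

In Example 5.1, we can take $\overline V_t^0(x)=x$, $\sigma=1$ and $R=2^T$. For $\varepsilon=1/4$, the bound (14) is then $O(T^4)$. Under the moment condition of Corollary 3.5, we can take $R=\sigma(32T\sigma/\varepsilon)^{1/(q-1)}$. This gives the rate $T^{n+1}(\sigma/\varepsilon)^n$, up to two logarithmic factors, for every $q>1$.

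## A. Proof of Theorem 4.1

As in [16], the proof rests on the fact that a cut is accurate only on a set of small volume. We add two ingredients: rare excursions away from the origin, and a delay in the backward propagation of information along each excursion. We may assume that the claimed lower bound is positive. The symbol $\asymp$ hides factors depending only on $n$.

### A.1. Construction

Fix $z_j>0$ and $p_j\in(0,1]$ for $j\in[J]$. We allow $J\ge2$ only for reverse norm cuts, and then require

$$z_{j+1}\ge4z_j,\qquad p_{j+1}\le p_j/4,\qquad p_1\le1/8.\tag{16}$$

*States.* Let $S$ be a closed ball of radius $1/4$ whose center has norm $3/4$. Let $S_j=z_jS$, with uniform law $\nu_j$. Set $X_t=\{0\}\cup\bigcup_jS_j$ for $t<T$, $X_T=\{0\}$ and $x_0=0$. Define

- $\phi=0$ and $\rho(x,x')=\|x-x'\|$ for reverse norm cuts;
- $\phi(x)=\|x\|^2/(2z_1)$ and $\rho(x,x')=\|x-x'\|^2/(2z_1)$ for affine cuts.

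In both cases,

$$\rho(x,x')\ge z_j/8\quad(x\in S_j,\ x'\in X_t\setminus S_j),\qquad \nu_j\{\rho(\cdot,x')<z_jv\}\le(32v)^d\quad(x'\in X_t,\ v>0).\tag{17}$$

*Blocks.* Let $T'\ge T/6$ be the largest power of two not exceeding $T-2$. Stages $2,\dots,T'+1$ are called *active*. Set $N_j=Kp_j$, and let $\tau_j$ be the largest power of two not exceeding $\min\{T',\max(1,N_j^{1/(d+1)})\}$.

Split the active stages into consecutive *$j$-blocks* of length $\tau_j$. Let $\mathcal J_t$ be the set of $j$ such that a $j$-block starts at stage $t$, and let $\varpi_t=\sum_{j\in\mathcal J_t}p_j\le1$.

After its first stage, a $j$-block only contains starts of $j'$-blocks with $j'>j$. Moreover, $\tau_j/\tau_{j'}\le2(p_j/p_{j'})^{1/2}$ for such $j'$. By (16), the sum of $\varpi_t$ over the stages of a $j$-block other than the first is therefore at most

$$\sum_{j'>j}p_{j'}\tau_j/\tau_{j'}\le2\sum_{j'>j}\sqrt{p_jp_{j'}}\le1/4.\tag{18}$$

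*Dynamics.* At inactive stages, $\boldsymbol x_t=0$. At an active stage, the noise selects at most one index, each $j\in\mathcal J_t$ being selected with probability $p_j$.

- If $j$ is selected, $\boldsymbol x_t$ is drawn from $\nu_j$.
- If no index is selected and $\boldsymbol x_{t-1}\in S_j$ with $j\notin\mathcal J_t$, then $\boldsymbol x_t$ is drawn afresh from $\nu_j$.
- Otherwise, $\boldsymbol x_t=0$.

This is realized by independent noises, each made of an index and a uniform point of $S$. A trajectory can enter $S_j$ only at the start of a $j$-block, so $\mathbb P[\boldsymbol x_t\in S_j]\le p_j$.

The loss of stage $t+1$ is $\phi(x_t)-\mathbb E[\phi(\boldsymbol x_{t+1})\mid\boldsymbol x_t=x_t]$. Hence $V_t=\phi$.

*Cuts.* Take

$$f_t^k:=\phi-\rho(\cdot,x_t^k)-\Gamma_t^k,$$

where $\Gamma_t^k\ge0$ is the integral of $g_{t+1}^k$ against the transition law from $x_t^k$. This cut lies below $V_t$ and equals $\mathcal B_t(\underline V_{t+1}^k)$ at $x_t^k$. It is the reverse norm cut in the first case, and an affine function with slope of norm at most $1$ in the second.

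Define $\underline V_t^0$ by the same formula, with $x_t^0:=0$ and $\Gamma_t^0:=M_0$. Assumptions 1–3 hold with $L=1$, $o_t=0$ and $Z_t=\|\cdot\|$, and

$$g_t^k=\min_{0\le\kappa\le k}\big\{\Gamma_t^\kappa+\rho(\cdot,x_t^\kappa)\big\}.\tag{19}$$

### A.2. Propagation of the error

Set

$$w_j=\lceil8N_j/\tau_j\rceil,\qquad \eta_j=\min\Big\{\frac{(4w_j)^{-1/d}}{64},\frac1{16\tau_j}\Big\},\qquad M^*=\frac{T'}4\sum_jp_jz_j\eta_j .$$

On the three ranges defining $h$, the pair $(\tau_j,w_j)$ is respectively of order $(1,1)$, $(N_j^{1/(d+1)},N_j^{d/(d+1)})$ and $(T,N_j/T)$. Thus $\eta_j\asymp\eta(N_j)$, and

$$M^*\asymp\frac1K\sum_jz_j\,TN_j\,\eta(N_j).\tag{20}$$

**Lemma A.1.** *If $M_0\ge M^*$, then $g_1^K(0)\ge M^*/2$ with probability at least $1/2$.*

**Proof.** For a given $j$-block, let $i(k)$ be the number of iterations up to $k$ whose trajectory is in $S_j$ at the start of this block. Call the block *good* if $i(K)\le\tau_jw_j/2$. Since $\mathbb E[i(K)]=N_j$, a block fails to be good with probability at most $1/4$.

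For $j\in\mathcal J_t$, set $u_{j,t}=z_j\eta_j\tau_j/4$ if the $j$-block starting at $t$ is good, and $u_{j,t}=0$ otherwise. Define

$$m_t:=\sum_{t'>t}\ \sum_{j\in\mathcal J_{t'}}p_ju_{j,t'}\le M^* .$$

Then $\mathbb E[M^*-m_1]\le M^*/4$, so $m_1\ge M^*/2$ with probability at least $1/2$.

It now suffices to prove the following two claims, for every realization and all $k\le K$.

(a) $g_t^k\ge m_t$ on $X_t$.

(b) Let $t$ be the $r$-th stage from the end of a $j$-block, $1\le r\le\tau_j$. Let $\Pi$ be the sum of $\varpi_{t'}$ over the later stages $t'$ of this block. Then

$$\int g_t^k\,d\nu_j\ge m_t+z_j\eta_j\big(r-i(k)/w_j-\tau_j\Pi\big).$$

We proceed by backward induction. At $t=T$, claim (a) is trivial and claim (b) is void. Assume both at stage $t+1$.

*Proof of (a).* For $j\in\mathcal J_{t+1}$, we have $\int g_{t+1}^k\,d\nu_j\ge m_{t+1}+u_{j,t+1}$. This follows from (b) and (18) for a good block, and from (a) otherwise. Using (a) when no index is selected, we get

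$$\Gamma_t^k\ge m_{t+1}+\sum_{j\in\mathcal J_{t+1}}p_ju_{j,t+1}=m_t\qquad(1\le k\le K).$$

Also $\Gamma_t^0=M_0\ge m_t$. Claim (a) follows from (19).

*Proof of (b).* We first show that

$$x_t^\kappa\in S_j\quad\Longrightarrow\quad\Gamma_t^\kappa\ge m_t+z_j\eta_j\big(r-1-i(\kappa)/w_j-\tau_j\Pi\big).\tag{21}$$

For $r=1$, this follows from $\Gamma_t^\kappa\ge m_t$. For $r\ge2$, the state is redrawn from $\nu_j$ when no index is selected. Claim (b) at stage $t+1$ then gives $\Gamma_t^\kappa\ge m_t+(1-\varpi_{t+1})U$, where

$$U=z_j\eta_j\big(r-1-i(\kappa)/w_j-\tau_j(\Pi-\varpi_{t+1})\big)\le z_j\eta_j\tau_j .$$

This implies (21).

Let $v$ be the right-hand side of (21) with $\kappa=k$. We examine on $S_j$ the terms of the minimum (19).

- If $x_t^\kappa\notin S_j$, the term is at least $m_t+z_j/8$ by (17). This is at least $v+2z_j\eta_j$, because $(\tau_j+1)\eta_j\le1/8$.
- If $x_t^\kappa\in S_j$ and $i(\kappa)\le i(k)-2w_j$, the term is at least $v+2z_j\eta_j$ by (21).
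- At most $2w_j$ terms remain, since distinct visits to $S_j$ have distinct values of $i(\kappa)$. Each of them is at least $v$. By (17), each is below $v+2z_j\eta_j$ only on a set of $\nu_j$-measure at most $(64\eta_j)^d\le1/(4w_j)$.

Hence $g_t^k\ge v$ on $S_j$, and $g_t^k\ge v+2z_j\eta_j$ on a set of $\nu_j$-measure at least $1/2$. Integration gives (b). □

Since $\mathrm{val}-\underline v^k=g_1^{k-1}(0)\ge g_1^K(0)$ for $k\le K$, it only remains to choose the parameters.

### A.3. Choice of the parameters

*Part (ii).* Take $J=1$, $z_1=z$ and $p_1=F(z)$. If $d=1/2$, take $p_1=\min\{F(z),T^{d+1}/K\}$ instead. Assumption 4 holds, and $TN_1\eta(N_1)=h_0(KF(z))$. By (20), $M^*\asymp zh_0(KF(z))/K$, and the latter quantity is at most $\mathcal E(K)$. Lemma A.1 applies for $C_n$ large enough.

*Part (i).* Here $TN\eta(N)=h_0(N)$ for all $N$. By monotonicity,

$$K\mathcal E_0(K)\asymp\sum_{i\in\mathbb Z}4^ih_0\big(KF(4^i)\big).$$

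Keep finitely many nonzero terms that carry at least half of this sum. Group their indices according to the integer $l\ge0$ such that $4^{-l}\le F(4^i)<4^{1-l}$. For each nonempty group, in increasing order of $l$, set $p_j=4^{-l}/8$ and $z_j=4^i$, where $i$ is the largest index of the group.

Condition (16) holds. Assumption 4 also holds: if $j_0$ is the first index with $z_{j_0}>z$, then

$$\mathbb P[\|\boldsymbol x_t\|>z]\le\sum_{j\ge j_0}p_j\le\tfrac43p_{j_0}\le F(z_{j_0})\le F(z),$$

and this probability is zero if there is no such index.

The terms of the $j$-th group add up to at least $z_jh_0(Kp_j)$ and at most $\frac43z_jh_0(32Kp_j)\le43z_jh_0(Kp_j)$. By (20), $M^*\asymp\mathcal E_0(K)\le\mathcal E(K)$. Lemma A.1 ends the proof. □

## References

[1] S. Ahmed, F. G. Cabral, B. F. P. da Costa: *Stochastic Lipschitz dynamic programming*, Math. Programming 191 (2022) 755–793.

[2] D. Arthur, S. Vassilvitskii: *k-means++: the advantages of careful seeding*, Proc. ACM-SIAM Symposium on Discrete Algorithms (2007) 1027–1035.

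[3] P. Barros, V. Guigues: *Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations*, arXiv: 2606.10161 (2026).

[4] S. Dereich, M. Scheutzow, R. Schottstedt: *Constructive quantization: approximation by empirical measures*, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013) 1183–1203.

[5] R. M. Dudley: *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974) 227–236.

[6] Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor: *Tight regret bounds for model-based reinforcement learning with greedy policies*, Adv. Neural Information Processing Systems 32 (2019).

[7] M. Forcier, V. Leclère: *Trajectory following dynamic programming algorithms without finite support assumptions*, J. Convex Analysis 30/3 (2023) 951–999.

[8] N. Fournier, A. Guillin: *On the rate of convergence in Wasserstein distance of the empirical measure*, Probab. Theory Related Fields 162 (2015) 707–738.

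[9] P. Girardeau, V. Leclère, A. B. Philpott: *On the convergence of decomposition methods for multistage stochastic convex programs*, Math. Oper. Research 40/1 (2015) 130–145.

[10] G. Lan: *Complexity of stochastic dual dynamic programming*, Math. Programming 191 (2022) 717–754; correction, 194 (2022) 1187–1189.

[11] V. Leclère: *SDDP has polynomial iteration complexity in the horizon*, arXiv: 2610.12713 (2026).

[12] H. B. McMahan, M. Likhachev, G. J. Gordon: *Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees*, Proc. Int. Conf. Machine Learning (2005) 569–576.

[13] G. J. Minty: *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962) 341–346.

[14] M. V. F. Pereira, L. M. V. G. Pinto: *Multi-stage stochastic optimization applied to energy planning*, Math. Programming 52 (1991) 359–375.

[15] A. B. Philpott, Z. Guan: *On the convergence of stochastic dual dynamic programming and related methods*, Oper. Research Letters 36/4 (2008) 450–455.

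[16] S. Zhang, X. A. Sun: *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Programming 196 (2022) 935–985.
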